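\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cost}{\mathsf C}
\newcommand{\wid}{\mathrm w}
\DeclareMathOperator{\Irr}{Irr}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\GL}{GL}

\title{Symmetric fast Fourier transforms and character transforms\\ for all solvable groups}
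\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of the Fourier transform of symmetric data in terms of the number $m$ of independent values. For every finite abelian group of order $D$ and every solvable group of affine symmetries, we compute the transform and its inverse in $O(m\log^{13/2}D)$ operations. For an $n$-dimensional crystallographic group with solvable point group, the cost is $O(n^{11/2}m\log D)$ on every admissible grid, including grids of prime size and grids with special positions. The same reduction applies to nonabelian domains. The character table of a finite solvable group $Q$ with $k$ conjugacy classes can be applied to a vector in $O(k\log^{13/2}|Q|)$ operations, and in $O(k\log|Q|)$ operations if $Q$ is supersolvable. An analogous bound holds for the spherical transform on every symmetric space of a group of odd order. With larger exponents, the results for affine symmetries and character tables extend to groups whose nonabelian composition factors have bounded order. All counts refer to exact linear programs with precomputed complex coefficients.
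\end{abstract}

\section{Introduction}
\label{sec:intro}

The fast Fourier transform (FFT) evaluates the discrete Fourier transform (DFT) on a grid of $D$ points in $O(D\log D)$ operations \cite{CT,Rader}. If the data are invariant under a group of affine maps, they have one independent value per orbit. Their spectrum has the same number $m$ of independent values, so the transform is an $m\times m$ matrix. It can be applied in $O(m^2)$ operations directly, or in $O(D\log D)$ operations by ignoring the symmetry. For a large group both costs are far above $m$. A symmetric fast Fourier transform (SFFT) should cost $m$ times a power of $\log D$, whatever the size of the group.

Such algorithms originated in crystallography with Ten Eyck \cite{TenEyck}, and Bricogne \cite{Bricogne} describes their general theory. Prime edge lengths were treated through Rader's factorization in \cite{AS,AJV}. Kudlicki, Rowicka, and Otwinowski \cite{KRO} gave recursive reductions for the 230 space groups. In computer algebra, van der Hoeven, Lebreton, and Schost \cite{HLS} obtained an asymptotic gain equal to the group order for a fixed group of coordinate permutations on dyadic grids. Frobenius and Weyl group symmetries are studied in \cite{HL,Seifert}. Recently, Hou, Jiang, and Tang \cite{HJT} formulated the SFFT for crystallographic groups in any dimension. They use composition series, and solvability in dimension three, to generate the orbits. Their savings come from invariant subgrids, and their recursion reverts to the ordinary FFT when no suitable subgrid exists.

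The same problem arises on nonabelian domains. Baum \cite{Baum} computed the full Fourier transform of a supersolvable group $Q$ in $O(|Q|\log|Q|)$ operations, and Cheng \cite{Cheng} has extended this bound to all solvable groups. For arbitrary finite groups, see \cite{Umans}. The natural symmetry here is conjugation, and the corresponding symmetric transform is the character table. Its size is the number $k$ of conjugacy classes, which can be much smaller than $|Q|$. Fast algorithms of this reduced size are known for special structures, such as distance-transitive graphs \cite{DHR}. For the character table of a general solvable group, we know of no earlier bound essentially better than the minimum of $k^2$ and $|Q|\log|Q|$.

In this paper, we show that solvability alone is enough for a fast symmetric transform in both settings. The main obstacle is that a solvable group may act irreducibly, so that no invariant Cooley--Tukey decomposition exists. Passing to a subgroup that preserves a whole decomposition can lose a factor exponential in the dimension. We instead use a different subgroup at each step. Each subgroup has polynomial index, and the losses do not multiply from step to step, because the vector being transformed keeps its full symmetry throughout.

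Our main results are as follows. The implied constants are absolute.
\begin{itemize}
\item \textbf{Solvable symmetry on every grid.}
If a solvable group of affine maps has $m$ orbits on a finite abelian group of order $D$, the symmetric DFT and its inverse cost $O(m\log^{13/2}D)$ operations. For an $n$-dimensional crystallographic group with solvable point group, they cost $O(n^{11/2}m\log D)$ operations on every admissible grid (Theorem~\ref{thm:abelian} and Corollary~\ref{cor:cryst}).

\item \textbf{Fast character transforms.}
The character table of a finite solvable group $Q$ with $k$ classes, and its inverse, cost $O(k\log^{13/2}|Q|)$ operations. For supersolvable groups, and in particular for $p$-groups, they cost $O(k\log|Q|)$ (Theorem~\ref{thm:char}). The same bounds hold for convolving class functions and for decomposing tensor products.

\item \textbf{One reduction for abelian and nonabelian domains.}
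Both results follow from Theorem~\ref{thm:main}, which applies to permutation actions that are multiplicity-free along a normal series with abelian factors. It also gives a fast spherical transform on every symmetric space of a group of odd order (Theorem~\ref{thm:spherical}).

\item \textbf{Bounded nonabelian composition factors.}
The bounds for affine symmetries and character tables extend to groups whose nonabelian composition factors have order at most $\lambda$. The exponent, and for character tables the constant, then depend on $\lambda$ (Theorems~\ref{thm:abelian} and~\ref{thm:char-general}).
\end{itemize}

As in \cite{Cheng,HJT}, we count the operations of the transform and not the preparation of its coefficients and index tables. The results concern uniformity in the group and the dimension. They are not meant to improve the constants of the existing three-dimensional algorithms.

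Several classical ideas enter the proof. The descent through primitive quotients follows Luks's approach to graph isomorphism \cite{Luks} and uses the order bounds of \cite{BCP,Palfy,Wolf}. The treatment of primitive linear groups follows Suprunenko \cite{Supr}. The terminal step is Rader's factorization with symmetry \cite{AJV,AS,Rader}. For class functions, the matrices that relate consecutive normal subgroups are versions of Fischer's Clifford matrices \cite{Fischer}, and we describe them by a graded algebra in the manner of Dade \cite{Dade}.

Section~\ref{sec:chains} constructs the subgroup chains. Section~\ref{sec:setup} defines the transform and the model of computation. Section~\ref{sec:alg} derives the reductions and the algorithm, and Section~\ref{sec:complexity} counts its operations. Section~\ref{sec:app} treats grids, class functions, and symmetric spaces. Section~\ref{sec:conclusion} lists the questions that remain.

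\section*{Notations and conventions}

Logarithms have base $2$, and the domain of a transform has at least two elements. Hilbert spaces are finite-dimensional, and inner products are linear in the first argument.

\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Description}\\
\midrule
$\mathfrak C_\lambda$ & Finite groups whose nonabelian composition factors have order $\le\lambda$\\
$r(H,W)$, $\wid(H,W)$ & Rank and width of an $H$-module $W$\\
$X$, $V=\C^X$ & Finite domain and its space of functions\\
$H$, $m$ & Symmetry group and its number of orbits on $X$\\
$U^S$, $\pi_S$ & Vectors of $U$ fixed by $S$, and the average $|S|^{-1}\sum_{s\in S}s$\\
$e_\theta$ & Central idempotent of $\C N$ attached to $\theta\in\Irr(N)$\\
$\cF$, $\cF^S$ & A frame of orthogonal lines, and its average over $S$\\
$\cF[\cT]$ & Frame obtained from $\cF$ by Fourier transformation along $\cT$\\
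$\cE_N$ & Frame attached to a normal subgroup $N$\\
$\cost(\cF,\cF')$ & Cost of changing coordinates between two frames\\
\bottomrule
\end{tabular}
\end{center}

\section{Composition factors and subgroup chains}
\label{sec:chains}

\subsection{Width of a module}

Let a finite group $H$ act by automorphisms on a nontrivial finite abelian group $W$. Every composition factor of this module is a vector space over a prime field. The \emph{rank} $r(H,W)$ is the largest dimension of these spaces. Thus $r(H,W)\le\log|W|$.

\begin{definition}[Width]
\label{def:width}
The width $\wid(H,W)$ is the least integer $t$ for which there are subgroups
\[
0=B_0<B_1<\dots<B_l=W,\qquad S_1,\dots,S_l\le H,
\]
such that each $S_j$ has index at most $t$, preserves $B_{j-1}$ and $B_j$, and induces an abelian group of automorphisms on $B_j/B_{j-1}$.
\end{definition}

\begin{remark}
\label{rem:width}
The subgroups $B_j$ need not be $H$-invariant, and the subgroups $S_j$ need not be nested. The width depends only on the image of $H$ in $\Aut(W)$. For a subgroup $H'\le H$ and a proper nonzero $H$-submodule $W'$, we have
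\begin{align}
\wid(H,W)&\le[H:H']\,\wid(H',W),\label{eq:w-index}\\
\wid(H,W)&\le\max\{\wid(H,W'),\ \wid(H,W/W')\}.\label{eq:w-ext}
\end{align}
The first inequality uses the same chain, and the second concatenates two chains.
\end{remark}

The class $\mathfrak C_\lambda$ is closed under subgroups, quotients, and extensions, and $\mathfrak C_1$ is the class of solvable groups. We use the following known bounds.

\begin{theorem}[P\'alfy \cite{Palfy}, Wolf \cite{Wolf}, Babai--Cameron--P\'alfy \cite{BCP}]
\label{thm:orders}
For every $\lambda\ge1$ there is a constant $c=c(\lambda)\ge1$ such that every primitive permutation group of degree $u$ in $\mathfrak C_\lambda$ has order at most $u^c$. For solvable groups one may take $c(1)=13/4$.
\end{theorem}

We fix these constants and put
\[
\beta(1)=11/2,\qquad \beta(\lambda)=3c(\lambda)-1+2\log\lambda\quad(\lambda>1).
\]
In all cases $\beta(\lambda)\ge c(\lambda)$.

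\begin{corollary}
\label{cor:orders}
Let $H\in\mathfrak C_\lambda$. If $H$ acts faithfully on a direct sum $W$ of finitely many finite irreducible modules, then $|H|\le|W|^{c-1}$. If $H$ is a permutation group of degree $u\ge1$, then $|H|\le2^{c(u-1)}$.
\end{corollary}

\begin{proof}
If $W$ is irreducible, then $W\rtimes H$ is primitive on $W$, and Theorem~\ref{thm:orders} applies. In general, $H$ embeds in the product of its images on the summands.

The second bound follows by induction on $u$. For primitive groups, use $u\le2^{u-1}$. For intransitive groups, multiply the bounds for the orbits. For a transitive group with $b$ blocks, $1<b<u$, the order is at most $2^{c(b-1)}(2^{c(u/b-1)})^b=2^{c(u-1)}$.
\end{proof}

\subsection{A polynomial bound for the width}

An irreducible linear group is \emph{primitive} if it does not permute the summands of any decomposition of the space into two or more nonzero subspaces. By Clifford's theorem, every normal subgroup then acts homogeneously, that is, as a direct sum of isomorphic irreducible modules.

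\begin{lemma}
\label{lem:primitive}
Let $W=\F_p^d$, and let $H\le\GL(W)$ be a primitive group in $\mathfrak C_\lambda$. Then $H$ has an abelian subgroup of index at most $d^{\beta(\lambda)}$.
\end{lemma}

\begin{proof}
Choose $Z$ maximal among the abelian normal subgroups of $H$. Since $Z$ acts homogeneously, its span in $\End(W)$ is a field $\F_q$, where $q=p^\nu$. In particular, $Z$ is cyclic. Put $e=d/\nu$ and $C=C_H(Z)$. The group $H/C$ acts faithfully on $\F_q$ by field automorphisms, so
\begin{equation}
\label{eq:p1}
[H:C]\le\nu.
\end{equation}

Let $E/Z$ be the product of all abelian minimal normal subgroups of $H/Z$ that lie in $C/Z$. It is abelian and is a direct sum of irreducible $H$-modules. The center of $E$ equals $Z$, by maximality of $Z$. Hence the commutator is a nondegenerate pairing on $E/Z$ with values in $Z\le\F_q^\times$.

Representatives of the cosets in $E/Z$ are therefore eigenvectors, with distinct eigencharacters, for the conjugation action of $E$ on $\End_{\F_q}(W)$. They are linearly independent, so $|E/Z|\le e^2$. Let $J$ be a maximal abelian subgroup of $E$. The commutator embeds $E/J$ in $\Hom(J/Z,Z)$, whose order is at most $|J/Z|$. Thus $[E:J]^2\le|E/Z|$. If $C_1$ denotes the centralizer of $E/Z$ in $C$, this and Corollary~\ref{cor:orders} give
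\begin{equation}
\label{eq:p2}
[E:J]\le e,\qquad [C:C_1]\le e^{2c-2}.
\end{equation}

The map $x\mapsto[x,\cdot\,]$ is a homomorphism from $C_1$ to $\Hom(E/Z,Z)$ with kernel $Y=C_C(E)$. Its restriction to $E$ has kernel $Z$, and is onto because the target has order at most $|E/Z|$. Hence $C_1=EY$ and $E\cap Y=Z$. By \eqref{eq:p1} and \eqref{eq:p2},
\begin{equation}
\label{eq:p3}
[H:J]\le\nu e^{2c-1}|Y/Z|\le d^{2c-1}|Y/Z|.
\end{equation}

The solvable radical of $Y/Z$ is trivial. Otherwise it would contain an abelian minimal normal subgroup of $H/Z$, which would also lie in $E/Z$. If $H$ is solvable, it follows that $Y=Z$, and \eqref{eq:p3} gives the exponent $2c(1)-1=11/2$.

In general, the socle of $Y/Z$ is a product $T_1\times\dots\times T_u$ of nonabelian simple groups of order at most $\lambda$, and $Y/Z$ acts faithfully on it. Each $T_i$ is generated by two elements \cite{AG}, so $|\Aut(T_i)|\le\lambda^2$. Corollary~\ref{cor:orders}, applied to the permutation of the factors, yields
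\begin{equation}
\label{eq:p4}
|Y/Z|\le\lambda^{2u}2^{cu}.
\end{equation}
It remains to show that $2^u\le d$, and we may assume $u\ge1$. Let $R_i$ be the preimage of $T_i$ in $Y$. For $i\ne j$ and $x\in R_j$, the map $[x,\cdot\,]:T_i\to Z$ is a homomorphism, and so is trivial. Thus the groups $R_i$ commute with one another.

Their product $R$ is normal in $H$ and acts homogeneously. It therefore spans a full matrix algebra of degree $a\le d$ over a finite field, and has a faithful absolutely irreducible representation of degree $a$. Over an algebraic closure, this is a tensor product of irreducible representations of $R_1,\dots,R_u$. No factor has dimension one, because $R_i$ is nonabelian. Hence $2^u\le a\le d$, and \eqref{eq:p3} and \eqref{eq:p4} complete the proof.
\end{proof}

\begin{theorem}
\label{thm:width}
If $H\in\mathfrak C_\lambda$, then $\wid(H,W)\le r(H,W)^{\beta(\lambda)}$.
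\end{theorem}

\begin{proof}
We use induction on the rank. By \eqref{eq:w-ext}, we may assume that $W=\F_p^d$ is irreducible, and we may assume that $H$ acts faithfully. If $H$ is primitive, take the chain $0<W$ and the subgroup given by Lemma~\ref{lem:primitive}.

Otherwise, choose a decomposition $W=W_1\oplus\dots\oplus W_u$ permuted by $H$, with $u\ge2$ minimal. The action on the summands is transitive by irreducibility and primitive by minimality. Its kernel $H'$ has index at most $u^c$, and $r(H',W)\le d/u$. By \eqref{eq:w-index} and induction,
\[
\wid(H,W)\le u^c(d/u)^{\beta(\lambda)}\le d^{\beta(\lambda)}.\qedhere
\]
\end{proof}

\section{Mathematical setup for the symmetric transform}
\label{sec:setup}

\subsection{Frames and their cost}

A \emph{linear program} is a straight-line sequence of additions, subtractions, and multiplications by complex constants. Each instruction counts as one operation. Copies of computed values and the constant zero are free.

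\begin{definition}
A \emph{frame} of a Hilbert space $U$ is a set of mutually orthogonal lines that span $U$. Given two frames $\cF$ and $\cF'$ of $U$, choose a nonzero vector $v_\ell$ in every line. The \emph{transition matrix} maps $(\langle f,v_\ell\rangle)_{\ell\in\cF}$ to $(\langle f,v'_{\ell}\rangle)_{\ell\in\cF'}$. We write $\cost(\cF,\cF')$ for the least number of operations that suffices, for every choice of vectors, to apply either this matrix or its inverse.
\end{definition}

The cost $\cost$ satisfies the triangle inequality, and $\cost(\cF,\cF)\le\dim U$. Changing the chosen vectors adds at most $2\dim U$ operations to a program.

Now let a finite group $S$ act unitarily on $U$ and permute $\cF$. We call a line \emph{effective} if its stabilizer in $S$ acts trivially on it. For Fourier modes on a grid, the other lines are the systematic absences of crystallography.

\begin{lemma}
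\label{lem:average}
The spaces $\pi_S\ell$, with one line $\ell$ taken from each orbit of effective lines, form a frame $\cF^S$ of $U^S$. If $\ell$ is not effective, then $\pi_S\ell=0$.
\end{lemma}

\begin{proof}
The spaces $\pi_S\ell$ span $U^S$. Each depends only on the orbit of $\ell$ and lies in the span of that orbit, so different orbits give orthogonal spaces. For $0\ne v\in\ell$,
\[
\|\pi_Sv\|^2=\langle\pi_Sv,v\rangle=\frac1{|S|}\sum_{s\ell=\ell}\langle sv,v\rangle .
\]
This character sum is nonzero exactly when $\ell$ is effective.
\end{proof}

\begin{lemma}[Orbit decomposition]
\label{lem:blocks}
Let $S$ permute two frames $\cF,\cF'$ of $U$ and the nonzero summands of an orthogonal decomposition $U=\bigoplus_\alpha U_\alpha$. Suppose that each $U_\alpha$ has frames $\cF_\alpha\subseteq\cF$ and $\cF'_\alpha\subseteq\cF'$, and let $S_\alpha$ be its stabilizer. Then
\[
\dim U^S=\sum_\alpha\dim U_\alpha^{S_\alpha},\qquad
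\cost\bigl(\cF^S,(\cF')^S\bigr)\le\sum_\alpha\cost\bigl(\cF_\alpha^{S_\alpha},(\cF'_\alpha)^{S_\alpha}\bigr),
\]
where the sums run over representatives of the $S$-orbits of summands.
\end{lemma}

\begin{proof}
Taking the components $f_\alpha$ in the representative summands identifies $U^S$ with $\bigoplus_\alpha U_\alpha^{S_\alpha}$. The stabilizer of a line in $U_\alpha$ lies in $S_\alpha$. Hence the effective $S$-orbits in either frame correspond to the effective $S_\alpha$-orbits in the representative summands. For $f\in U^S$ and $v\in U_\alpha$, we have $\langle f,\pi_Sv\rangle=\langle f_\alpha,\pi_{S_\alpha}v\rangle$. Every transition matrix is therefore a direct sum of transition matrices for these summands.
\end{proof}

\subsection{Formalization of the problem}

Let a finite group $\Gamma$ act on a finite set $X$, and hence unitarily on $V=\C^X$. Fix a subgroup $H\le\Gamma$ with $m$ orbits on $X$. The input is a function $f\in V^H$, given by one value per orbit.

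For a normal subgroup $N$ of $\Gamma$, an $N$-orbit $O\subseteq X$, and $\theta\in\Irr(N)$, put
\[
V(O,\theta)=(e_\theta\C^O)^{H\cap N},
\]
where $\C^O$ consists of the functions supported on $O$.

\begin{definition}
\label{def:mf}
The subgroup $N$ is \emph{multiplicity-free} for $(X,H)$ if $\dim V(O,\theta)\le1$ for all $O$ and $\theta$. The nonzero spaces $V(O,\theta)$ then form a frame $\cE_N$ of $V^{H\cap N}$, which is permuted by $H$.
\end{definition}

\begin{definition}
\label{def:problem}
A \emph{multiplicity-free SFFT problem} consists of $X$, $\Gamma$, $H$, and a series
\[
1=N_0<N_1<\dots<N_s=K
\]
of normal subgroups of $\Gamma$, such that
\begin{enumerate}
\item $K$ is transitive on $X$;
\item each factor $N_i/N_{i-1}$ is abelian;
\item each $N_i$ is multiplicity-free for $(X,H)$.
\end{enumerate}
Its \emph{transform} is the transition matrix from $\cE_{N_0}^H$ to $\cE_K^H$, with any normalization.
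\end{definition}

\begin{remark}
The lines of $\cE_{N_0}$ are spanned by the point masses, so the inputs are the values of $f$. The lines of $\cE_K$ lie in the isotypic components of $K$, so the outputs are Fourier coefficients. By Lemma~\ref{lem:average}, there are exactly $m$ outputs, and every other coefficient along $\cE_K$ is zero or a fixed multiple of one of them.
\end{remark}

\subsection{Changing the symmetry subgroup}

A set of lines in $V$ is \emph{available} at a given point of a program if, for every vector $v$ in one of these lines, the linear form $f\mapsto\langle f,v\rangle$ on $V^H$ is a scalar multiple of an input or a computed value. The scalar may be zero.

\begin{lemma}
\label{lem:switch}
Let $S\le H$ permute two frames $\cF,\cF'$ of a subspace $U\subseteq V$. Then
\begin{enumerate}
\item $\cF$ is available if and only if $\cF^S$ is available;
\item $\dim U^S\le[H:S]\,m$;
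\item if one of $\cF,\cF'$ is available, the other can be made available with at most $\dim U^S+\cost(\cF^S,(\cF')^S)$ operations.
\end{enumerate}
\end{lemma}

\begin{proof}
The first assertion follows from $\langle f,v\rangle=\langle f,\pi_Sv\rangle$ for $f\in V^H$. For the second, $\dim V^S$ is the number of $S$-orbits on $X$, and an $H$-orbit splits into at most $[H:S]$ of them. For the third, obtain each coordinate along $\cF^S$ by one multiplication, apply the transition matrix, and use the first assertion for $\cF'$. The opposite direction is the same.
\end{proof}

Availability does not refer to $S$. The output of one step can therefore serve as the input of a step that uses an unrelated subgroup of $H$.

\section{Algorithmic framework and symmetry reductions}
\label{sec:alg}

\subsection{Cooley--Tukey decomposition of a frame}

Let an abelian group $\cT$, possibly infinite, act unitarily on $U$ and permute a frame $\cF$. In the span of one $\cT$-orbit of lines, a joint eigenvector is determined by its eigencharacter and its component in one line. The joint eigenspaces in this span are therefore lines. Taken over all orbits, they form a frame of $U$, denoted by $\cF[\cT]$.

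\begin{lemma}
\label{lem:CT}
If $\cT'\le\cT$, then $\cT$ permutes $\cF[\cT']$, the group $\cT'$ fixes each of its lines, and
\[
(\cF[\cT'])[\cT]=\cF[\cT].
\]
\end{lemma}

\begin{proof}
The first two assertions follow from commutativity and the definition. Each line of $(\cF[\cT'])[\cT]$ is a $\cT$-eigenline inside the span of one $\cT$-orbit in $\cF$. It thus belongs to $\cF[\cT]$. Both sets are frames of $U$, so they coincide.
\end{proof}

\subsection{Reduction for an abelian linear action}

The next proposition is the basic computational step. The symmetry group may act with translations and phase factors, and it need not be abelian. Only its action on the quotient $\cT/\cT_0$ is restricted.

\begin{proposition}
\label{prop:abelian-step}
Let $\cT$ be abelian, let $S$ be finite, and let a semidirect product $\cT\rtimes S$ act unitarily on $U$ and permute a frame $\cF$. Let $\cT_0<\cT$ be a proper $S$-invariant subgroup of finite index that fixes every line of $\cF$. If $S$ induces an abelian group of automorphisms on $Z=\cT/\cT_0$, then
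\[
\cost\bigl(\cF^S,\cF[\cT]^S\bigr)\le c_0\,\dim U^S\,\log|Z|,
\]
where $c_0\ge1$ is an absolute constant.
\end{proposition}

\begin{proof}
We use induction on $|Z|+\dim U$. The assertion is clear if $\dim U^S\le1$, so assume $\dim U^S\ge2$.

\emph{Step 1: reduction to a transitive and irreducible action.}
If $\cT$ has several orbits on $\cF$, apply Lemma~\ref{lem:blocks} to their spans and use induction on each representative summand. If there is an $S$-invariant subgroup $\cT_0<\cT'<\cT$, apply induction to $(\cF,\cT_0,\cT')$ and to $(\cF[\cT'],\cT',\cT)$. Lemma~\ref{lem:CT} and the triangle inequality then give the assertion. Neither reduction changes $c_0$.

We may now assume that $\cT$ is transitive on $\cF$ and that $Z$ is an irreducible $S$-module. The ring generated by $S$ in $\End(Z)$ is commutative and has $Z$ as a faithful simple module. It is therefore a field $\F_q$. We identify $Z$ with $\F_q$, so that $s\in S$ acts as multiplication by some $\mu_s\in\F_q^\times$. The cyclic group $\Delta=\{\mu_s:s\in S\}$ spans $\F_q$ additively.

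\emph{Step 2: coordinates.}
All lines of $\cF$ have the same stabilizer in $\cT$. It is $S$-invariant, contains $\cT_0$, and is proper because $\dim U\ge2$. Hence it equals $\cT_0$. By transitivity and commutativity, $\cT_0$ acts on $U$ by a unitary character. Extend this character to $\cT$ and divide the representation by the extension. This gives a unitary representation $z\mapsto\tau_z$ of $\F_q$ with the same eigenlines.

Fix a nontrivial additive character $\psi$ of $\F_q$ and a unit vector $v_0$ in a line of $\cF$. The vectors
\[
v_z=\tau_zv_0,\qquad w_y=\sum_{z\in\F_q}\psi(yz)v_z\qquad(y,z\in\F_q)
\]
span the lines of $\cF$ and of $\cF[\cT]$, respectively. The operator $s\tau_zs^{-1}$ is a scalar multiple of $\tau_{\mu_sz}$, and the scalar is an additive character of $z$. There are thus $a_s,b_s\in\F_q$ and $\zeta_s\in\C^\times$ with
\begin{equation}
\label{eq:affine}
sv_z=\zeta_s\,\psi(b_sz)\,v_{\mu_sz+a_s},\qquad
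sw_y\in\C\,w_{(y+b_s)/\mu_s}.
\end{equation}

\emph{Step 3: removal of translations and phases.}
Let $S_0=\{s:\mu_s=1\}$. It acts by translations on both index sets in \eqref{eq:affine}. Each of the two translation groups is stable under $\Delta$, and so is $0$ or $\F_q$. If either were $\F_q$, then $S$ would be transitive on a frame, and Lemma~\ref{lem:average} would give $\dim U^S\le1$. Thus both are zero, and $S_0$ acts by scalars. These scalars equal $1$, since $U^S\ne0$.

Consequently $S$ acts through the cyclic group $\Delta$. It fixes a line $\C v_{z_0}$ and a line $\C w_{y_0}$. This is clear if $\Delta=1$. Otherwise a generator induces affine maps of $\F_q$ with slopes different from $1$, and these have fixed points. Replace $v_0$ by $v_{z_0}$ and $\tau_z$ by $\psi(y_0z)\tau_z$. In the new coordinates $\C v_0$ and $\C w_0$ are fixed, so $a_s=b_s=0$ for all $s$. Therefore
\[
sv_z=\zeta(\mu_s)v_{\mu_sz}
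\]
for a character $\zeta$ of $\Delta$.

\emph{Step 4: a Hankel matrix.}
A vector $f=\sum_zf(z)v_z$ is invariant exactly when $f(\mu z)=\zeta(\mu)f(z)$ for $\mu\in\Delta$. Let $g$ generate $\F_q^\times$, and put $\kappa=(q-1)/|\Delta|$. The coordinates of $f$ along $\cF^S$ are $f(g^i)$ for $0\le i<\kappa$, together with $f(0)$ if $\zeta=1$. If $\zeta\ne1$, then $f(0)=0$. For $0\le j<\kappa$,
\begin{equation}
\label{eq:hankel}
\langle f,w_{g^j}\rangle=f(0)+\sum_{i=0}^{\kappa-1}\eta_{i+j}f(g^i),\qquad
\eta_a=\sum_{\mu\in\Delta}\zeta(\mu)\psi(-\mu g^a).
\end{equation}
If $\zeta=1$, the remaining output is $\langle f,w_0\rangle=f(0)+|\Delta|\sum_if(g^i)$.

The Hankel matrix $(\eta_{i+j})$ is applied by one cyclic convolution with a fixed vector, of power-of-two length less than $4\kappa$. This takes $O(\kappa\log2\kappa)$ operations. By Fourier inversion, the inverse transition has the same form, with $\psi$ and $\zeta$ conjugated and a factor $1/q$. Since $\kappa\le\dim U^S$ and $\kappa<q$, the bound follows for a sufficiently large absolute constant $c_0$.
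\end{proof}

\subsection{Reduction between two normal subgroups}
\label{sec:layer}

Let $M<N$ be normal subgroups of $\Gamma$ that are multiplicity-free for $(X,H)$, and suppose that $W=N/M$ is abelian. The group $H$ acts on $W$ by conjugation. The space $U=V^{H\cap N}$ has the two frames
\[
\cF=\cE_M^{H\cap N}\qquad\text{and}\qquad\cE_N.
\]
To connect them by Lemma~\ref{lem:CT}, we need commuting operators that play the role of translations. The elements of $N$ need not commute, so we use the center $\mathcal Z$ of $\C N$.

Since $W$ is abelian, each conjugacy class of $N$ lies in one coset of $M$. Thus $\mathcal Z=\bigoplus_{w\in W}\mathcal Z_w$ is a graded algebra, where $\mathcal Z_w$ consists of the central elements supported on the coset $w$. The component $\mathcal Z_0$ supported on $M$ is spanned by the orthogonal idempotents
\[
e_\Theta=\sum_{\theta\in\Theta}e_\theta,
\]
where $\Theta$ runs over the $N$-orbits on $\Irr(M)$. Let $*$ be the conjugate-linear involution of $\C N$ with $g^*=g^{-1}$, and define
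\[
\cT_\Theta=\Bigl\{z\in\bigcup_{w\in W}\mathcal Z_we_\Theta:\ z^*z=e_\Theta\Bigr\},\qquad U_\Theta=e_\Theta U.
\]
This is an abelian group with identity $e_\Theta$, and the degree is a homomorphism $\cT_\Theta\to W$. Its kernel consists of scalar multiples of $e_\Theta$.

\begin{lemma}
\label{lem:center}
The group $\cT_\Theta$ spans $\mathcal Ze_\Theta$ and acts unitarily on $U_\Theta$. The lines of $\cF$ contained in $U_\Theta$ form a frame $\cF_\Theta$ of that space, and $\cT_\Theta$ permutes them.
\end{lemma}

\begin{proof}
Let $0\ne z\in\mathcal Z_we_\Theta$. Then $z^*z$ is a nonzero positive element of $\mathcal Z_0e_\Theta=\C e_\Theta$. A scalar multiple of $z$ therefore lies in $\cT_\Theta$, which proves the spanning assertion. Elements of $\cT_\Theta$ are unitary on $e_\Theta V$ and commute with $H\cap N$, so they are unitary on $U_\Theta$.

A line of $\cF$ has the form $\pi_{H\cap N}V(O,\theta)$, with $O$ an $M$-orbit and $\theta\in\Irr(M)$. It lies in $U_\Theta$ for the orbit $\Theta$ containing $\theta$, because $e_\Theta$ commutes with $N$. Hence $\cF_\Theta$ is a frame of $U_\Theta$.

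Let $z\in\cT_\Theta$ have degree $gM$, and let $\theta\in\Theta$. The operator $z$ maps $\C^O$ into $\C^{gO}$ and commutes with $e_\theta$ and $H\cap M$. It therefore maps $V(O,\theta)$ injectively into $V(gO,\theta)$. Since $M$ is multiplicity-free, it maps the line onto a line of $\cE_M$. Finally, $z$ commutes with $\pi_{H\cap N}$, so it permutes $\cF_\Theta$.
\end{proof}

For a subgroup $B\le W$, let $\cT_\Theta(B)$ consist of the elements with degree in $B$. Define a frame of $U$ by
\begin{equation}
\label{eq:FB}
\cF_B=\bigcup_\Theta\cF_\Theta[\cT_\Theta(B)].
\end{equation}

\begin{proposition}
\label{prop:frames}
We have $\cF_0=\cE_M^{H\cap N}$ and $\cF_W=\cE_N$. Moreover, $h\cF_B=\cF_{hBh^{-1}}$ for all $h\in H$.
\end{proposition}

\begin{proof}
The first identity holds because $\cT_\Theta(0)$ acts by scalars on $U_\Theta$.

Let $\ell\in\cF_\Theta[\cT_\Theta]$. Each line of $\cF_\Theta$ is supported on one $N$-orbit, and $\C N$ preserves the functions supported on that orbit. Thus $\ell$ is supported on a single $N$-orbit $O'$. By Lemma~\ref{lem:center}, $\ell$ is an eigenline for all of $\mathcal Z$, so it lies in $e_\chi V$ for some $\chi\in\Irr(N)$. Hence $\ell\subseteq V(O',\chi)$, and equality holds because $N$ is multiplicity-free. This shows that $\cF_W\subseteq\cE_N$. Both are frames of $U$, so they are equal.

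The element $h$ permutes $\cF$, maps $U_\Theta$ to $U_{h\Theta}$, and conjugates $\cT_\Theta(B)$ to $\cT_{h\Theta}(hBh^{-1})$. This proves the last assertion.
\end{proof}

\begin{proposition}
\label{prop:step}
Let $B<B'\le W$. Suppose that $S\le H$ preserves $B$ and $B'$ and induces an abelian group on $B'/B$. Then
\[
\cost\bigl(\cF_B^S,\cF_{B'}^S\bigr)\le c_0\,\dim U^S\,\log|B'/B|.
\]
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:frames}, $S$ permutes both frames. Apply Lemma~\ref{lem:blocks} to the nonzero spaces $U_\Theta$, and let $S_\Theta$ be the stabilizer of a representative. Put $\cT_0=\cT_\Theta(B)$ and $\cT=\cT_\Theta(B')$. The degree embeds $\cT/\cT_0$ in $B'/B$, compatibly with $S_\Theta$.

If $\cT=\cT_0$, the two frames agree on $U_\Theta$, and this summand costs at most $\dim U_\Theta^{S_\Theta}$. Otherwise, Lemma~\ref{lem:CT} allows us to apply Proposition~\ref{prop:abelian-step} to the frame $\cF_\Theta[\cT_0]$. In either case the summand costs at most $c_0\dim U_\Theta^{S_\Theta}\log|B'/B|$. The dimensions add up to $\dim U^S$.
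\end{proof}

\subsection{Summary of the algorithm}
\label{sec:summary}

For a multiplicity-free SFFT problem, the program proceeds as follows.
\begin{enumerate}
\item Read one value on each $H$-orbit. The frame $\cE_{N_0}$ is now available.
\item For $i=1,\dots,s$, put $M=N_{i-1}$, $N=N_i$, and $W=N/M$.
\begin{enumerate}
\item Take subgroups $B_j$ and $S_j$ that attain $\wid(H,W)$.
\item For $j=1,\dots,l$, obtain the coordinates along $\cF_{B_{j-1}}^{S_j}$ from the stored values. Convert them to coordinates along $\cF_{B_j}^{S_j}$ by Proposition~\ref{prop:step}.
\end{enumerate}
\item Select and rescale the $m$ coordinates along $\cE_K^H$.
\end{enumerate}
The inverse transform visits the same frames in the opposite order. All choices are independent of the input and are made when the program is prepared.

\section{Computational complexity analysis}
\label{sec:complexity}

\begin{proposition}
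\label{prop:layer}
In the setting of Section~\ref{sec:layer}, if one of $\cE_M$ and $\cE_N$ is available, the other can be made available with at most
\[
(c_0+1)\,\wid(H,W)\,m\log|W|
\]
operations.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:switch}(1) and Proposition~\ref{prop:frames}, it suffices to pass between $\cF_0$ and $\cF_W$. Choose $B_j$ and $S_j$ as in Definition~\ref{def:width}, with $t=\wid(H,W)$. Lemma~\ref{lem:switch}(2) gives $\dim U^{S_j}\le tm$. By Lemma~\ref{lem:switch}(3) and Proposition~\ref{prop:step}, the passage between $\cF_{B_{j-1}}$ and $\cF_{B_j}$ costs at most
\[
tm+c_0tm\log|B_j/B_{j-1}|\le(c_0+1)\,tm\log|B_j/B_{j-1}|.
\]
The logarithms sum to $\log|W|$.
\end{proof}

\begin{theorem}
\label{thm:main}
Consider a multiplicity-free SFFT problem, and put
\[
t=\max_i\wid(H,N_i/N_{i-1}),\qquad r=\max_ir(H,N_i/N_{i-1}).
\]
Its transform and the inverse transform can each be computed with at most
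\[
(c_0+2)\,t\,m\log|K|
\]
operations. If $H$ is solvable, then $t\le r^{11/2}$, and the cost is $O(m\log^{13/2}|K|)$. More generally, $t\le r^{\beta(\lambda)}$ if $H\in\mathfrak C_\lambda$.
\end{theorem}

\begin{proof}
Sum Proposition~\ref{prop:layer} over the factors of the series. The final rescaling costs at most $m$. Theorem~\ref{thm:width} bounds $t$, and $r\le\log|K|$.
\end{proof}

\begin{remark}
We do not claim that the logarithmic factors are optimal. In this model, a small power saving in the logarithm has been announced even for the ordinary DFT \cite{OpenAI}.
\end{remark}

\section{Symmetry reduction on grids, groups, and symmetric spaces}
\label{sec:app}

\subsection{Finite abelian groups and crystallographic grids}

Let $A$ be a finite abelian group, and let $G$ be a group of maps $x\mapsto M_gx+z_g$ with $M_g\in\Aut(A)$ and $z_g\in A$. The \emph{symmetric DFT} takes the values of a $G$-invariant function at orbit representatives. It returns
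\[
\hat f(\chi)=\sum_{x\in A}f(x)\overline{\chi(x)}
\]
for one character $\chi$ from each orbit of effective lines $\C\chi$. These values determine the whole spectrum.

\begin{theorem}
\label{thm:abelian}
Let $|A|=D$, let $G$ have $m$ orbits on $A$, and let $r\le\log D$ be the rank of $A$ under the linear parts of $G$. If $G$ is solvable, the symmetric DFT and its inverse cost
\[
O(r^{11/2}m\log D)
\]
operations. If $G\in\mathfrak C_\lambda$, they cost $O(r^{\beta(\lambda)}m\log D)$. If the linear parts commute, they cost $O(m\log D)$.
\end{theorem}

\begin{proof}
Take $X=A$ and $H=G$. Let $K$ be the group of all translations of $A$, put $\Gamma=KG$, and use the series $1<K$. The isotypic components of $K$ are the lines $\C\chi$, so Definition~\ref{def:problem} is satisfied. A line $\C\chi$ outside $\cE_K$ is acted on nontrivially by $G\cap K$, and so is not effective. The transform of the problem is therefore the symmetric DFT. Conjugation by $g$ acts on $K$ as $M_g$, and Theorem~\ref{thm:main} applies. If the maps $M_g$ commute, the width is $1$.
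\end{proof}

Now let $\mathcal G$ be an $n$-dimensional crystallographic group with point group $P$, written in coordinates in which $\mathbb Z^n$ is a normal subgroup of translations. Following \cite{HJT}, a grid
\[
\{\bm A^{-1}(\bm x+\bm s):\bm x\in\mathbb Z^n\}/\mathbb Z^n,\qquad
\bm A=\operatorname{diag}(N_1,\dots,N_n),
\]
is \emph{admissible} if $\mathcal G$ preserves it. The group $\mathcal G$ then acts by affine maps on the index group $X_{\bm A}=\mathbb Z^n/\bm A\mathbb Z^n$, which has order $D=\det\bm A$.

\begin{corollary}
\label{cor:cryst}
Suppose that $P$ is solvable. On every admissible grid with $D$ points and $m$ orbits, the symmetric DFT and its inverse cost $O(n^{11/2}m\log D)$ operations. If $P\in\mathfrak C_\lambda$, they cost $O(n^{\beta(\lambda)}m\log D)$.
\end{corollary}

\begin{proof}
The image of $\mathcal G$ on $X_{\bm A}$ has an abelian normal subgroup whose quotient is an image of $P$. It therefore lies in $\mathfrak C_\lambda$ whenever $P$ does. Every section of $X_{\bm A}$ is generated by $n$ elements, so the rank is at most $n$.
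\end{proof}

\begin{example}
Let $n=3a$. Let the cubic point group of order $48$ act independently on each of $a$ coordinate triples, and let the triples be permuted cyclically. The resulting solvable group $G$ has order $48^aa$. On $(\mathbb Z/N)^n$ with $N$ an odd prime it is irreducible, so it has no proper nonzero invariant subgroup.

Let $B_j$ be spanned by the first $j$ coordinate vectors. The subgroup that preserves every $B_j$ consists of the sign changes and has index $6^aa$. To preserve only $B_{j-1}$ and $B_j$, it is enough to fix the triples and the three axes of the triple containing coordinate $j$. This subgroup has index $6a=2n$ and acts on $B_j/B_{j-1}$ by signs. Theorem~\ref{thm:main} thus gives the cost $O(nm\log D)$, and the same chain works for every $N\ge2$.
\end{example}

\subsection{Class functions}

A pair $(N,L)$ with $L\le N$ is a \emph{Gelfand pair} if every irreducible representation of $N$ has at most a line of $L$-fixed vectors. Equivalently, the convolution algebra of $L$-biinvariant functions on $N$ is commutative.

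\begin{lemma}
\label{lem:gelfand}
Let $X=\Gamma/H$, and let $N$ be normal in $\Gamma$. If $(N,N\cap H)$ is a Gelfand pair, then $N$ is multiplicity-free for $(X,H)$.
\end{lemma}

\begin{proof}
The stabilizer in $N$ of a point $\gamma H\in O$ is $L=\gamma(N\cap H)\gamma^{-1}$. By Frobenius reciprocity, $\dim V(O,\theta)$ is the product of the dimensions of the fixed spaces of $L$ and of $N\cap H$ in the representation $\theta$. Conjugation by $\gamma$ is an automorphism of $N$, so $(N,L)$ is also a Gelfand pair. Both factors are at most one.
\end{proof}

For a finite group $Q$, let $\Gamma=Q\times Q$ act on $X=Q$ by $(g,h)x=gxh^{-1}$, and let $H$ be the diagonal subgroup. Then $V^H$ is the space of class functions. For every normal subgroup $R$ of $Q$, Schur's lemma shows that $R\times R$ and its diagonal form a Gelfand pair. Thus $R\times R$ is multiplicity-free. The frame $\cE_{Q\times Q}$ consists of the lines spanned by the irreducible characters.

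\begin{theorem}
\label{thm:char}
Let $Q$ be a finite solvable group with $k$ conjugacy classes, and let $r$ be the largest dimension of a chief factor over its prime field. The character table of $Q$ and its inverse can each be applied to a vector in
\[
O(r^{11/2}k\log|Q|)
\]
operations. This is always $O(k\log^{13/2}|Q|)$, and it is $O(k\log|Q|)$ if $Q$ is supersolvable.
\end{theorem}

\begin{proof}
Take a chief series $(Q_i)$ of $Q$, and put $N_i=Q_i\times Q_i$. This is a multiplicity-free SFFT problem with $m=k$ and $|K|=|Q|^2$. As an $H$-module, $N_i/N_{i-1}$ is the sum of two copies of $Q_i/Q_{i-1}$, so its rank is at most $r$. The transform is
\[
\bigl(f(C)\bigr)_C\longmapsto\Bigl(\sum_C|C|\,f(C)\,\overline{\chi(C)}\Bigr)_{\chi\in\Irr(Q)}.
\]
This is the character table up to a scaling of the columns and the row permutation $\chi\mapsto\bar\chi$. Apply Theorem~\ref{thm:main}. For supersolvable groups, $r=1$.
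\end{proof}

\begin{corollary}
Let $Q$ be solvable. Within the bounds of Theorem~\ref{thm:char}, and with $k$ further multiplications of computed values, one can
\begin{enumerate}
\item convolve two class functions;
\item find the multiplicities in a tensor product of two representations from the multiplicities in its factors.
\end{enumerate}
\end{corollary}

\begin{proof}
Convolution is diagonal in the basis of characters, and the product of characters is diagonal in the basis of classes. Each task needs three transforms and one scaled pointwise product.
\end{proof}

\begin{example}
A Sylow $2$-subgroup of the symmetric group on $2^h$ letters has order $2^{2^h-1}$. Its class number satisfies $k_1=2$ and $k_{h+1}=k_h(k_h+3)/2$. For $h=5$ there are $2^{31}$ elements and $26795$ classes. The recurrence gives $\log k_h=\Theta(2^h)$, so Theorem~\ref{thm:char} yields $O(k_h\log k_h)$ operations for this family.
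\end{example}

A nonabelian chief factor requires a separate reduction, in which the transitions split into small dense blocks.

\begin{theorem}
\label{thm:char-general}
If $Q\in\mathfrak C_\lambda$ has $k$ conjugacy classes, its character table and the inverse table can be applied in $O(\lambda\,k\log^{\beta(\lambda)+1}|Q|)$ operations.
\end{theorem}

\begin{proof}
We pass through a chief series of $Q$. Proposition~\ref{prop:layer} and Theorem~\ref{thm:width} handle the abelian factors. Let $N/M=T_1\times\dots\times T_u$ be a nonabelian factor, with $T_j\cong T$ simple. It suffices to pass between $\cE_{M\times M}$ and $\cE_{N\times N}$ in $O(\lambda u^{c+1}k)$ operations, because $u\le\log|N/M|$ and $c\le\beta(\lambda)$.

\emph{Step 1: a chain of subsets.}
Suppose that a group in $\mathfrak C_\lambda$ acts on a set with orbits of size at most $b$. We claim that the set can be ordered so that the stabilizer of every initial segment has index at most $b^c$. Listing the orbits one after another reduces this to a transitive action of degree $b>1$. Choose a system of $b'\ge2$ blocks on which the action is primitive. Its kernel has index at most $(b')^c$ and orbits of size at most $b/b'$, so induction proves the claim.

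Apply this to the action of $Q$ on the factors $T_j$. We obtain sets
\[
\emptyset=J_0\subset J_1\subset\dots\subset J_u=\{1,\dots,u\},\qquad|J_j|=j,
\]
whose stabilizers have index at most $u^c$.

\emph{Step 2: intermediate lines.}
Identify $V$ with $\C Q$. If $y$ normalizes a subgroup $R$ and $\theta\in\Irr(R)$, let $L(Ry,\theta)$ be the subspace of $e_\theta\C Ry$ fixed under conjugation by $R$. By Schur's lemma, it is a line if $y$ fixes $\theta$, and it is zero otherwise.

Fix a set $J$ and a coset $Ng$. All elements of $Ng$ induce the same permutation of the factors. Let $R(J,g)/M$ be the product of the factors in those cycles of this permutation that are contained in $J$. Every element of $Ng$ normalizes $R(J,g)$.

Let $\mathcal L_J$ consist of the nonzero spaces $L(R(J,g)y,\theta)$, for all cosets $Ng$, all $y\in Ng$, and all $\theta$. These are mutually orthogonal lines, permuted by the stabilizer of $J$. Also,
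\[
\mathcal L_{J_0}=\cE_{M\times M},\qquad\mathcal L_{J_u}=\cE_{N\times N}.
\]
By Lemma~\ref{lem:switch}(1) and (2), computing at most $u^ck$ suitable coefficients makes $\mathcal L_{J_j}$ available.

\emph{Step 3: the size of the blocks.}
On the coset $Ng$, put $R=R(J_{j-1},g)$ and $R'=R(J_j,g)$. If $R=R'$, the two sets of lines agree there. Otherwise $R'/R\cong T^a$ for some $a$, and each element of $Ng$ permutes these $a$ factors in one cycle.

Fix a coset $R'x\subseteq Ng$ and an $R'$-orbit $\Theta$ on $\Irr(R)$. Let $U'$ be the subspace of $e_\Theta\C R'x$ fixed under conjugation by $R'$. It has one frame consisting of lines of $\mathcal L_{J_j}$. It has another consisting of the nonzero $R'$-averages of the lines
\[
L(Ry,\theta),\qquad Ry\subseteq R'x,\quad\theta\in\Theta,\quad y\text{ fixes }\theta.
\]
For each $\theta$, the elements of $R'x$ that fix it form either the empty set or a coset of its stabilizer in $R'$. Hence there are at most $|R'/R|$ such pairs $(Ry,\theta)$.

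The stabilizer of a pair in $R'/R$ is contained in the group of fixed points of $y$ on $T^a$. A fixed point is determined by one coordinate, so this stabilizer has order at most $|T|$. The pairs therefore form at most $|T|$ orbits, and $\dim U'\le\lambda$.

It follows that every coefficient of a class function along one of $\mathcal L_{J_{j-1}}$ and $\mathcal L_{J_j}$ is a linear combination of at most $\lambda$ coefficients along the other. Each of the $u$ steps thus costs at most $2\lambda u^ck$ operations in either direction.
\end{proof}

\subsection{Symmetric spaces of groups of odd order}

Let $K$ be a group of odd order, let $\sigma$ be an automorphism with $\sigma^2=1$, and let $H$ be its fixed subgroup. The \emph{spherical transform} of $K/H$ expands an $H$-invariant function in spherical functions, which span the $H$-fixed vectors in the irreducible constituents of $\C^{K/H}$.

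\begin{theorem}
\label{thm:spherical}
If $K$ has odd order and $m=|H\backslash K/H|$, the spherical transform of $K/H$ and its inverse cost $O(m\log^{13/2}|K|)$ operations.
\end{theorem}

\begin{proof}
The group $K$ is solvable \cite{FT}. Take $\Gamma=K$ and its derived series. Each term $N$ is $\sigma$-invariant. By Lemma~\ref{lem:gelfand} and Theorem~\ref{thm:main}, it suffices to show that $(N,N\cap H)$ is a Gelfand pair. We use Gelfand's classical argument.

Let $x\in N$, and put $y=x\sigma(x)^{-1}$, so that $\sigma(y)=y^{-1}$. Since $y$ has odd order, it has a square root $v\in\langle y\rangle$, and $\sigma(v)=v^{-1}$. The element $h=v^{-1}x$ satisfies
\[
\sigma(h)=v\,\sigma(x)=vy^{-1}x=h.
\]
Thus $x=vh$ and $\sigma(x)^{-1}=h^{-1}v$ lie in the same double coset of $N\cap H$. The antiautomorphism $x\mapsto\sigma(x)^{-1}$ therefore fixes every biinvariant function. Since it reverses convolution, the algebra of these functions is commutative.
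\end{proof}

\section{Conclusion and outlook}
\label{sec:conclusion}

For a solvable group of affine symmetries, the DFT can be computed at a cost within a fixed power of $\log D$ of the number of independent values. The grid need not have an invariant factorization, and the action need not be free. The same reduction gives fast character transforms for all solvable groups and fast spherical transforms for symmetric spaces of groups of odd order. It rests on two facts. Each Cooley--Tukey step can use its own subgroup of polynomial index, and homogeneous central elements can take the place of translations on a nonabelian domain.

Three questions remain. First, our exponent is not uniform in the nonabelian composition factors. We do not know whether a bound $m\log^{O(1)}D$ holds for all affine groups, and $\mathrm{SL}_2(\F_p)$ acting on binary forms is a natural test. Second, Definition~\ref{def:problem} requires multiplicity one at every term of a normal series, so Theorem~\ref{thm:main} does not settle the case of an arbitrary solvable Gelfand pair. Third, we have not analyzed the cost of preparing the programs, their rounding errors, or their memory access. These matter for an implementation, as does lowering the exponent $11/2$ in the width bound.

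\end{document}
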